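# Spectral Kernel Design and the Sample Complexity of Noisy Lipschitz Generative Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much unlabeled data spectral kernel design needs when the inputs are noisy. Each cluster in $R^d$ is the image of a Gaussian vector of any dimension under an arbitrary $L$-Lipschitz map, and is observed with Gaussian noise of variance $\sigma^2$. Writing $\kappa=1+L^2/\sigma^2$, we prove that such a distribution can be learned to total variation $\delta$ from $\exp(O(\kappa\log^5(\kappa d/\delta)))$ samples. This is quasi-polynomial at every fixed noise level, with no assumption on intrinsic dimension, network size or log-concavity. For $p$ statistically distinguishable clusters, a kernel designed from quasi-polynomially many unlabeled points then needs only $O(p)$ labels. A lower bound shows that the exponent is correct up to logarithmic factors, that supervised learning needs superpolynomially many labels, and that $\exp(d^{\Omega(1)})$ points are needed without noise.**

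***Index Terms*—Semi-supervised learning, Kernel design, Generative models, Metric entropy**

## I. Introduction

Graph-based semi-supervised methods build a kernel from unlabeled points and then use it for supervised learning. Johnson and Zhang [14] made this view precise and proposed input noise as the reason why reshaping the spectrum of the kernel helps. Their noise analysis treats point clusters, the linear kernel and unlimited unlabeled data, and it leaves nonlinear kernels open. Later theory either takes a suitable base kernel as given [12], [21], or estimates the geometry of the data locally [1], [19]. Local estimation costs a number of unlabeled points that is exponential in the dimension of the clusters. This leaves a basic question: can a good kernel be learned when the clusters are both nonparametric and high dimensional?

We show that it can, and that input noise is what makes it possible. We model a cluster by
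$$X=G(W)+\sigma\xi, \tag{1}$$
where $W$ and $\xi$ are independent standard Gaussian vectors and $G$ is an unknown $L$-Lipschitz map into $R^d$. This is the usual form of a deep generative model. Let $\kappa=1+L^2/\sigma^2$. Our main result, Theorem 4.2, is that a mixture of $p$ such clusters can be learned to total variation $\delta$ from
$$p\log(2p)\,\exp\!\big(C\kappa\log^5(\kappa d/\delta)\big)$$
points, whatever the dimension of $W$. A kernel designed from these points learns distinguishable clusters from $O(p)$ labels. For arbitrary labels and fixed accuracy, polynomially many labels suffice to match the best predictor that sees slightly noisier inputs (Corollary 5.1). Conversely, $\exp(c\kappa\log^2d)$ points are necessary when $2\le\kappa\le d^{1/60}$ (Theorem 6.1).

Earlier rates for (1) depend on the size of a network representing $G$, or deteriorate with the latent dimension [5], [18]. Gatmiry, Kelner and Lee [9] obtain a quasi-polynomial algorithm when the clean inputs lie in a few balls of radius $O(\sigma)$, and point clusters can be learned in polynomial time [8]. Our clusters have radius of order $L\sqrt d$ and may need exponentially many such balls. We know of no earlier subexponential bound for general Lipschitz generators. Unlike [8], [9], our result concerns samples only. The estimator is an exhaustive search, and there is evidence that even simple generators are computationally hard to learn [6].

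The proof cannot rest on the moments of the data, since two clusters may be almost disjoint and still share all moments up to order $cd$ (Proposition 6.1). We instead reduce the latent dimension by a random embedding, and then reveal most of the latent vector. The remaining conditional distribution is determined by a few moments, and these are very smooth functions of the revealed part, however rough $G$ is.

Section II sets up the model. Section III describes the kernel and bounds its spectrum. Section IV proves the bound on unlabeled data, and Section V turns it into a generalization bound. Lower bounds are in Section VI.

## II. Input Noise Model

Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I)$, and let $\gamma=\gamma_1$. We identify a distribution with its density. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an $L^2$ norm, and $\mathrm{TV}$ for half the $L^1$ distance. The letters $C,c$ denote positive absolute constants that may change from line to line.

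*Definition 2.1:* Let $\mathcal G(d,L)$ be the set of laws of $G(W)$, where $W\sim N(0,I_D)$, $D$ is any positive integer, and $G:R^D\to R^d$ is $L$-Lipschitz. Let $\mathcal M=\mathcal M(p,d,L,\sigma)$ be the set of mixtures $\sum_{\ell=1}^p\pi_\ell\,P_\ell*\gamma_\sigma$ with $P_\ell\in\mathcal G(d,L)$.

The weights and locations of the clusters are unrestricted. The case $L=0$ is the model of [14, Section VI] with Gaussian noise. By Caffarelli's theorem [4], $\mathcal G(d,L)$ contains every density $e^{-V}$ with $\nabla^2V\succeq L^{-2}I$. It also contains multimodal laws and laws on curved manifolds of any dimension. The learner knows $p$, $L$ and $\sigma$.

We use the following standard facts (see [3]).

- If $Z\sim P\in\mathcal G(d,L)$, then $\mathrm{Var}f(Z)\le L^2\,\mathbf E|\nabla f(Z)|^2$ and $\mathbf Ee^{\langle\theta,Z-\mathbf EZ\rangle}\le e^{L^2|\theta|^2/2}$. Since (1) is a $\sigma\sqrt\kappa$-Lipschitz function of $(W,\xi)$, it satisfies $\mathbf E|X-\mathbf EX|^2\le\sigma^2\kappa d$.
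- If $V\in R^d$ satisfies $\mathbf Ee^{\langle\theta,V\rangle}\le e^{v|\theta|^2/2}$ for all $\theta$, then averaging over a Gaussian $\theta$ gives
$$\mathbf Ee^{t|V|^2/2}\le(1-tv)^{-d/2}\qquad(0\le tv<1). \tag{2}$$
- Let $f=\sum_jf^{(j)}$ be the decomposition of $f\in L^2(\gamma)$ by Hermite degree, and let $T_\rho f(w)=\mathbf Ef(\rho w+\sqrt{1-\rho^2}\,W)$. Then $T_\rho f=\sum_j\rho^jf^{(j)}$ and $\mathbf E|\nabla f|^2=\sum_jj\|f^{(j)}\|^2$. Nelson's hypercontractive inequality gives $\langle f,T_\rho f\rangle\le\|f\|_{L^{1+\rho}}^2$ for $0\le\rho\le1$.

## III. Spectral Kernel Design

Fix a bandwidth $s>0$. For a distribution $\nu$ on $R^d$, define
$$K_\nu(x,x')=\int\frac{\gamma_s(y-x)\,\gamma_s(y-x')}{(\nu*\gamma_s)(y)}\,dy .$$
Without the denominator this is a Gaussian kernel. The denominator gives every node of the data graph degree one. It is the positive-pair kernel of [12], [13] for Gaussian perturbations.

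Let $X\sim\nu$ and $\tilde X=X+s\xi'$, where $\xi'$ is a fresh standard Gaussian vector. As an operator on $L^2(\nu)$, we have $K_\nu=A^*A$ with $Af=\mathbf E[f(X)\mid\tilde X]$. We denote its eigenvalues by $1=\lambda_1\ge\lambda_2\ge\cdots$ and its orthonormal eigenfunctions by $v_j$.

Figure 1 gives the method. It keeps $r$ eigenfunctions, as in the cut-off design of [14], but builds the graph on an estimate of the input distribution. The loss is $\psi(u)=u^2$ for $|u|\le2$ and $\psi(u)=4|u|-4$ otherwise.

> **Input:** $m$ unlabeled points, labeled data $(X_i,Y_i)_{i\le n}$, bandwidth $s$, cut-off $r$
>
> 1. Compute the estimate $\hat\mu\in\mathcal M$ of Theorem 4.2 from the unlabeled points.
> 2. Let $v_1,\dots,v_r$ be the leading eigenfunctions of $K_{\hat\mu}$.
> 3. Let $\bar K(x,x')=\sum_{j\le r}v_j(x)v_j(x')$, with reproducing kernel Hilbert space $\mathcal H$.
> 4. Minimize $\frac1n\sum_{i\le n}\psi(f(X_i)-Y_i)+\sqrt{8r/n}\,\|f\|_{\mathcal H}^2$ over $f\in\mathcal H$.
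>
> **Output:** the minimizer clipped to $[-1,1]$, denoted by $\hat f$

Fig. 1. Spectral kernel design for noisy inputs

For a label $Y\in[-1,1]$, let
$$B_s=\mathbf E\big(Y-\mathbf E[Y\mid X+s\xi']\big)^2 .$$
Thus $B_0$ is the Bayes risk, and $B_\sigma$ is the Bayes risk after the noise variance is doubled.

The following trace bound controls both the spectrum of $K_\nu$ and, in Section IV, the latent dimension.

*Lemma 3.1:* Let $\mu$ be the law of (1), and let $f_x(w)=\gamma_\sigma(x-G(w))/\mu(x)$ be the posterior density of $W$ relative to $\gamma$. Then $f_x\le e^{b(x)}$, where $b(x)=(|x-\mathbf EX|^2/\sigma^2+\kappa d)/2$. For $0\le\rho\le1/(4\kappa)$,
$$\int\langle f_x,T_\rho f_x\rangle\,\mu(dx)\le e^{3\rho\kappa d}.$$

*Proof:* We may take $\sigma=1$ and $\mathbf EX=0$. Jensen's inequality gives
$$\mu(x)\ge(2\pi)^{-d/2}\exp\big(-(|x|^2+\mathbf E|G(W)|^2)/2\big),$$
which proves the first claim. Since $f_x$ has mean one, hypercontractivity yields $\langle f_x,T_\rho f_x\rangle\le e^{2\rho b(x)}$. By (2), the integral is at most $(1-2\rho\kappa)^{-d/2}e^{\rho\kappa d}\le e^{3\rho\kappa d}$. ■

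*Theorem 3.1:* Let $\nu\in\mathcal M$ and $\beta=(L^2+\sigma^2)/s^2$. Then $K_\nu$ is compact, and the following hold.

- We have $\lambda_{p+1}\le\beta/(1+\beta)$.
- For $0<\lambda<1$, at most $(3p/\lambda)\,(4(1+\beta)d)^{\beta/\lambda}$ eigenvalues exceed $\lambda$.
- If $X\sim\nu$ and $Y\in[-1,1]$ is any label, the coefficients $\alpha_j=\mathbf E[Yv_j(X)]$ satisfy
$$\sum_j(1-\lambda_j)\alpha_j^2=B_s-B_0 . \tag{3}$$

*Proof:* First let $p=1$. Then $X=F(\omega)$, where $\omega$ is standard Gaussian and $F$ is $s\sqrt\beta$-Lipschitz. For $\phi\in L^2(\nu*\gamma_s)$, put $g(\omega)=\mathbf E_{\xi'}\phi(F(\omega)+s\xi')$. The nonzero spectrum of $K_\nu$ is that of $AA^*$, whose quadratic form is $\phi\mapsto\|g\|^2$. Bessel's inequality gives $s^2|\nabla_x\mathbf E\phi(x+s\xi')|^2\le\mathrm{Var}\,\phi(x+s\xi')$. Therefore
$$\sum_jj\|g^{(j)}\|^2\le\beta\big(\|\phi\|^2-\|g\|^2\big), \tag{4}$$
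first for bounded $\phi$ and then for all $\phi$ by approximation. If $\phi$ has mean zero, the left side is at least $\|g\|^2$. This proves the first claim.

Next let $\phi_1,\dots,\phi_N$ be orthonormal, with images satisfying $\|g_i\|^2\ge\lambda$. Take $\rho=1/(4(1+\beta)d)$. By (4) and the convexity of $j\mapsto\rho^j$, we have $\|T_{\sqrt\rho}\,g_i\|^2\ge\lambda\rho^{\beta/\lambda}$. The map $\phi\mapsto T_{\sqrt\rho}\,g$ has integral kernel $T_{\sqrt\rho}f_x(\omega)$, where $f_x$ is defined from the generator $F$ and the noise level $s$. By Lemma 3.1, its squared Hilbert–Schmidt norm is at most $e^{3/4}<3$. Hence $N\lambda\rho^{\beta/\lambda}\le3$, which is the second claim.

For a mixture with cluster index $\ell$, we have $\|Af\|^2\le\|\mathbf E[f(X)\mid\tilde X,\ell]\|^2$. The right side is the weighted sum of the quadratic forms of the clusters. It is at most $\lambda\|f\|^2$ if, within each cluster, $f$ is orthogonal to the eigenfunctions whose eigenvalues exceed $\lambda$. The min-max principle now gives both claims for general $p$, and compactness follows.

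Gaussian convolution is injective, so the $v_j$ form a basis of $L^2(\nu)$. With $\eta=\mathbf E[Y\mid X]$, we have $B_0=\mathbf EY^2-\|\eta\|^2$ and $B_s=\mathbf EY^2-\|A\eta\|^2$. Subtracting gives (3). ■

Eigenvalues can also be compared directly along a Lipschitz map [16], but the resulting bounds depend on the latent dimension.

Identity (3) takes the place of the third claim of [14, Theorem 6.1]. That claim uses the operator monotonicity of $-x^{-t}$, which holds only for $t\le1$. For example, with one center $e_1$, target $w_*=e_1$, noise $\pm(be_1+\epsilon e_2)$ and $t=2$, it would assert that $1+b^2/\epsilon^2\le1$.

## IV. Unlabeled Sample Complexity

This section bounds the metric entropy of the model in total variation. Covering the generators themselves does not work. Truncating the Hermite expansion of $G$ at degree $q$ can leave a squared error of order $dL^2/q$, which falls below $\sigma^2$ only when $q$ is of order $d$. We cover the distributions instead. In the proofs we rescale so that $\sigma=1$.

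### A. Reducing the latent dimension

We use the random substitution $w\mapsto Mw/|w|$, which was introduced in [10] for low-degree polynomials. We analyze it as a channel resolvability problem [11].

*Lemma 4.1:* Let $P\in\mathcal G(d,L)$, $0<\delta\le1/2$ and $D_0=\lceil64(\kappa d)^3/\delta^5\rceil$. There is a $CL\sqrt{\log D_0}$-Lipschitz map $G_0:R^{D_0}\to R^d$ such that the law $P_0$ of $G_0(W)$ satisfies $\mathrm{TV}(P*\gamma_\sigma,P_0*\gamma_\sigma)\le C\delta$.

*Proof:* Let $G:R^D\to R^d$ generate $P$, and let $\mu=P*\gamma$. Let $M$ be a $D\times D_0$ matrix of independent standard Gaussians, and let $a$ be uniform on the unit sphere of $R^{D_0}$. For fixed $M$, let $\mu_M$ be the law of $G(Ma)+\xi$.

We first show that $\mu_M$ is close to $\mu$. The ratio $S(x)=\mu_M(x)/\mu(x)$ equals $\mathbf E_af_x(Ma)$. For fixed unit vectors $a,a'$, the vectors $Ma$ and $Ma'$ are standard Gaussian with correlation $\langle a,a'\rangle$. Taking $a'$ to be an independent copy of $a$, we get
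$$\mathbf E_MS(x)=1,\qquad\mathbf E_MS(x)^2=\mathbf E_{a,a'}\langle f_x,T_{\langle a,a'\rangle}f_x\rangle .$$
Put $\rho=\delta^2/(4\kappa d)$, $\Lambda=\kappa d/\delta$ and $\Omega=\{x:b(x)\le\Lambda\}$. Markov's inequality gives $\mu(\Omega^c)\le\delta$. The bound for spherical caps gives
$$\Pr(|\langle a,a'\rangle|>\rho)\le2e^{-D_0\rho^2/2}\le2e^{-2\Lambda}.$$
If $|t|\le\rho$, then $\langle f_x,T_tf_x\rangle\le\langle f_x,T_\rho f_x\rangle$, and the latter is at least one. For all $t$ and all $x\in\Omega$, we have $\langle f_x,T_tf_x\rangle\le e^\Lambda$. Lemma 3.1 therefore gives
$$\int_\Omega\mathrm{Var}_MS\,d\mu\le e^{3\delta^2/4}-1+2e^{-\Lambda}\le3\delta^2 .$$
Outside $\Omega$ we use $\mathbf E_M|S-1|\le2$. It follows that
$$\mathbf E_M\mathrm{TV}(\mu_M,\mu)\le2\delta. \tag{5}$$

We next control the regularity of $a\mapsto G(Ma)$ by the rotation argument of Maurey and Pisier [17]. Let $a_t$, $0\le t\le\varphi$, be a shortest unit-speed arc from $a$ to $a'$, so that $\varphi\le2|a-a'|$. For each $t$, the vectors $Ma_t$ and $M\dot a_t$ are independent standard Gaussians. The increment $\Delta=G(Ma')-G(Ma)$ equals $\int_0^\varphi\nabla G(Ma_t)M\dot a_t\,dt$ almost surely. Jensen's inequality in $t$ gives $\mathbf Ee^{\langle\theta,\Delta\rangle}\le e^{L^2\varphi^2|\theta|^2/2}$. Using (2), we obtain
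$$\mathbf E|\Delta|\le L\varphi\sqrt d,\qquad\Pr\big(|\Delta|^2>4L^2\varphi^2(d+y)\big)\le e^{-y}. \tag{6}$$

Take a $D_0^{-2}$-net of the sphere with at most $(3D_0^2)^{D_0}$ points, and let $\bar a$ be the net point nearest to $a$. By (5), (6) and a union bound over pairs of net points, each of the following events has probability at least $3/4$:

- $\mathrm{TV}(\mu_M,\mu)\le8\delta$;
- $\mathbf E_a|G(Ma)-G(M\bar a)|\le8L\sqrt d\,D_0^{-2}$;
- the map $a\mapsto G(Ma)$ is $CL\sqrt{D_0\log D_0}$-Lipschitz on the net.

Fix $M$ for which all three hold. By Kirszbraun's theorem, the map on the net extends to a map $F:R^{D_0}\to R^d$ with the same Lipschitz constant. Then $\mathbf E_a|G(Ma)-F(a)|\le CL/D_0\le C\delta$. Since $\mathrm{TV}(N(z,I),N(z',I))\le|z-z'|/2$, the law of $F(a)+\xi$ is within $C\delta$ of $\mu$.

Finally, set $G_0(w)=F\big(w/\max(|w|,\sqrt{D_0}/2)\big)$. The inner map is $2/\sqrt{D_0}$-Lipschitz. By Chebyshev's inequality, it equals $w/|w|$ outside a set of Gaussian measure at most $4/D_0\le\delta$. ■

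### B. Conditional moments

When a generator varies much less than the noise, a few moments determine the noisy law. The next lemma is proved in the Appendix.

*Lemma 4.2:* There is an absolute constant $C_1$ with the following property. Let $k\ge1$ be an integer and let $R\ge2$. Let $Z\sim P$ and $Z'\sim P'$, where $P,P'\in\mathcal G\big(d,1/\sqrt{5(k+1)}\big)$ and $\mathbf E|Z|^2,\mathbf E|Z'|^2\le R^2$. If
$$|\mathbf EZ^\alpha-\mathbf EZ'^\alpha|\le(Rdk)^{-C_1k}$$
for all multi-indices $\alpha$ of degree at most $2k$, then $\mathrm{TV}(P*\gamma,P'*\gamma)\le2^{-k}R$.

Comparing Gaussian mixtures through their moments is a familiar method [20], and covers built from moment vectors appear in [23]. We apply the lemma conditionally on part of the latent vector, which removes the restriction on $L$.

*Theorem 4.1 (Metric Entropy):* Let $\mathcal C$ be the set of laws $P*\gamma_\sigma$ with $P\in\mathcal G(d,L)$ whose mean has norm at most $2\sigma\sqrt{\kappa d}$. For $0<\delta\le1/2$, there is a $\delta$-net $\mathcal N\subset\mathcal C$ in total variation with
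$$\log|\mathcal N|\le\exp\!\big(C\kappa\log^5(\kappa d/\delta)\big).$$

*Proof:* Let $H=\log(\kappa d/\delta)$. It suffices, for $\delta$ below a small absolute constant, to partition $\mathcal C$ into the stated number of classes of diameter $C\delta$. We then pick one member of each class and rescale $\delta$.

To each $\mu\in\mathcal C$, assign a generator $G$ on $R^{D_0}$ by Lemma 4.1. Its Lipschitz constant is at most $L_1=\sqrt{C\kappa H}$, and $\log D_0\le CH$. Both $\mu$ and the law of $G(W)+\xi$ put mass at least $3/4$ within $CL_1\sqrt d$ of their means, and their distance is at most $1/4$. The two balls therefore meet, so $|\mathbf EG|\le CL_1\sqrt d$. Consequently $\mathbf E|G|^2\le\delta R^2$ with $R=CL_1\sqrt{d/\delta}$. Set
$$k=\lceil\log_2(R/\delta)\rceil,\qquad\eta=(Rdk)^{-C_1k},\qquad\tau^2=\frac1{5(k+1)L_1^2},\qquad\rho=\sqrt{1-\tau^2}.$$
Then $k\le CH$, $\log(1/\eta)\le CH^2$ and $\tau^{-2}\le C\kappa H^2$.

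Write $W=\rho U+\tau V$, with $U$ and $V$ independent and standard Gaussian. Given $U=u$, the law $P_u$ of $G(W)$ belongs to $\mathcal G(d,\tau L_1)$, as Lemma 4.2 requires. Its moments are
$$\int z^\alpha P_u(dz)=T_\rho(G^\alpha)(u).$$
For $\alpha$ of degree at most $2k$, Hölder's inequality and Gaussian concentration give
$$\|G^\alpha\|\le\big(CL_1(\sqrt d+\sqrt k)\big)^{2k}=:A_0\le e^{CH^2}.$$
Let $\zeta=\delta\eta/(2(d+1)^{2k})$. Since $\rho^q\le e^{-\tau^2q/2}$, there is an integer $q\le C\kappa H^4$ with $2A_0\rho^q\le\zeta$. There are at most $N=(D_0+1)^q\le e^{C\kappa H^5}$ orthonormal Hermite polynomials of degree at most $q$ on $R^{D_0}$.

Record the coefficients of each $G^\alpha$ on these polynomials, rounded down to multiples of $\zeta/\sqrt N$. Partition $\mathcal C$ according to this record. The number of classes is at most
$$\big(2A_0\sqrt N/\zeta+2\big)^{N(d+1)^{2k}},$$
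and the logarithm of this number is at most $e^{C\kappa H^5}$.

Suppose that $G$ and $G'$ have the same record. For each $\alpha$, the degrees up to $q$ contribute at most $\zeta$ to $\|T_\rho(G^\alpha-G'^\alpha)\|$, and the higher degrees contribute at most $2A_0\rho^q\le\zeta$. By Markov's inequality and a union bound, all moments of $P_U$ and $P'_U$ of degree at most $2k$ agree within $\eta$, except with probability $\delta$. Except with probability $2\delta$, both laws have second moment at most $R^2$. Lemma 4.2 gives
$$\mathbf E_U\mathrm{TV}(P_U*\gamma,P'_U*\gamma)\le3\delta+2^{-k}R\le4\delta .$$
By convexity, the laws of $G(W)+\xi$ and $G'(W)+\xi$ are within $4\delta$. Together with Lemma 4.1, this shows that each class has diameter at most $C\delta$. ■

### C. Estimating the input distribution

We use the minimum distance estimate [7, Chapter 6]. Given a finite family $\mathcal F$ of densities and $m_1$ samples from $\mu$, it returns $\hat\mu\in\mathcal F$ with
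$$\mathbf E\,\mathrm{TV}(\hat\mu,\mu)\le3\min_{\nu\in\mathcal F}\mathrm{TV}(\nu,\mu)+C\sqrt{\log(2|\mathcal F|)/m_1}. \tag{7}$$
As in sample compression [2], a few data points serve to locate the clusters.

*Theorem 4.2:* Let $0<\delta\le1/2$ and
$$m\ge p\log(2p)\exp\!\big(C\kappa\log^5(\kappa d/\delta)\big).$$
There is an estimator $\hat\mu\in\mathcal M$, computed from $m$ independent samples, such that $\mathbf E\,\mathrm{TV}(\hat\mu,\mu)\le\delta$ for every $\mu\in\mathcal M$.

*Proof:* Set aside $m_0=\lceil p/\delta\rceil$ samples. Call a cluster located if one of them lies within $2\sqrt{\kappa d}$ of its mean. Each sample does this for cluster $\ell$ with probability at least $3\pi_\ell/4$. The expected total weight of the clusters that are not located is therefore at most $\sum_\ell\pi_\ell e^{-3m_0\pi_\ell/4}\le p/m_0\le\delta$.

Let $\mathcal F$ consist of the mixtures of $p$ members of $\mathcal N$, each translated by one of these samples, with weights that are multiples of $1/m_0$. Then $\mathcal F\subset\mathcal M$ and $|\mathcal F|\le((m_0+1)^2|\mathcal N|)^p$. Each located cluster is within $\delta$ of one of the translates, and rounding the weights costs at most $\delta$. Thus $\mathbf E\min_{\nu\in\mathcal F}\mathrm{TV}(\nu,\mu)\le3\delta$. Apply (7) with $m_1=\lceil\delta^{-2}\log(2|\mathcal F|)\rceil$ fresh samples, and rescale $\delta$. ■

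## V. Generalization Analysis

We now combine the spectral bounds with the estimate $\hat\mu$. No assumption is made on how the label depends on the input.

We use the stability bound of [14, Theorems 3.1 and 5.1], applied to $n+1$ independent examples and averaged over them. It states that if $\psi$ is convex and $4$-Lipschitz, then the minimizer $f_n$ of $\frac1n\sum_i\psi(f(X_i)-Y_i)+\theta\|f\|^2_{\mathcal H}$ satisfies
$$\mathbf E\psi(f_n(X)-Y)\le\inf_{f\in\mathcal H}\Big[\mathbf E\psi(f(X)-Y)+\theta\|f\|_{\mathcal H}^2\Big]+\frac{8\,\mathbf E\bar K(X,X)}{\theta n}. \tag{8}$$

*Theorem 5.1:* Let $X\sim\mu\in\mathcal M$ and $Y\in[-1,1]$. Suppose that $\lambda_{r+1}\le\lambda<1$ for every distribution in $\mathcal M$, and let $m$ and $\delta$ be as in Theorem 4.2. Then the output of Figure 1 satisfies
$$\mathbf E(\hat f(X)-Y)^2\le B_0+\frac{B_s-B_0}{1-\lambda}+6\sqrt{\frac rn}+4\delta\Big(n+2+\frac2{1-\lambda}\Big).$$

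*Proof:* Condition on the unlabeled points, and let $t=\mathrm{TV}(\hat\mu,\mu)$. Consider the auxiliary problem in which $X\sim\hat\mu$ and $Y$ has its true conditional law given $X$. Its joint law is within $t$ of the true one. Squared losses of clipped predictors lie in $[0,4]$, so its Bayes risks $\hat B_0,\hat B_s$ are within $4t$ of $B_0,B_s$.

In the auxiliary problem, $\mathbf E\bar K(X,X)=r$. The function $f=\sum_{j\le r}\alpha_jv_j$ has $\|f\|_{\mathcal H}\le1$. By (3),
$$\mathbf E(f(X)-Y)^2=\hat B_0+\sum_{j>r}\alpha_j^2\le\hat B_0+\frac{\hat B_s-\hat B_0}{1-\lambda}.$$
The loss $\psi$ is at most the squared loss, and at least the squared loss after clipping. Hence (8), with $\theta=\sqrt{8r/n}$, bounds the auxiliary risk of $\hat f$ by this quantity plus $6\sqrt{r/n}$.

Returning the $n$ labeled examples and the test example to their true law changes the risk by at most $4(n+1)t$. We finish by using $\mathbf Et\le\delta$. ■

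Substituting the two eigenvalue bounds of Theorem 3.1, with $\lambda=\kappa/(1+\kappa)$ and $\lambda=\epsilon/4$ respectively, gives the following.

*Corollary 5.1:* Let $0<\epsilon\le1/2$. Run Figure 1 with $n=\lceil Cr/\epsilon^2\rceil$ labels and $m\ge\exp(C\kappa\log^5(\kappa dn))$ unlabeled points.

- With $s=\sigma$ and $r=p$, the risk is at most $(1+\kappa)B_\sigma+\epsilon$.
- With any $s>0$ and $r=\lceil(12p/\epsilon)(4(1+\beta)d)^{4\beta/\epsilon}\rceil$, the risk is at most $B_s+\epsilon$.

The first statement is useful whenever the labels remain predictable after the noise variance is doubled. It requires no margin and no separation of the means. For $Y=\pm1$, both bounds also apply to the error probability of $\mathrm{sign}\,\hat f$.

## VI. Lower Bounds

### A. Dependence on the noise level

The next theorem applies to every learner, and it counts labeled and unlabeled points together.

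*Theorem 6.1:* Let $d$ exceed an absolute constant, let $L>0$ and $0\le\sigma\le L$, and put
$$k=\Big\lfloor\min\Big\{\frac{L^2\log d}{40\,\sigma^2},\ d^{1/50}\Big\}\Big\rfloor .$$
For every learner with $m+n\le d^{k/10}$, there is a problem with two equally likely clusters from $\mathcal G(d,L)$, labeled $+1$ and $-1$, such that $B_\sigma\le\exp(-d^{1/5})$ and the learner errs with probability at least $0.4$.

*Proof:* Let $q=\lfloor d^{1/4}\rfloor$, $b=\lfloor\sqrt d\rfloor$ and $N=q^k$. Let $\theta\in(R^q)^{\otimes k}$ have independent standard Gaussian entries. For $z=(z_1,\dots,z_k)\in(R^q)^k$, define
$$u(z_j)=\frac{z_j}{\sqrt{q/k+|z_j|^2}},\qquad h_\theta(z)=\sin\langle\theta,u(z_1)\otimes\cdots\otimes u(z_k)\rangle .$$
The function $h_\theta$ is odd in $z_1$ and odd in $\theta$. Under $\gamma$ we have $\mathbf Euu^T\preceq I/q$, so
$$\|h_\theta-h_{\theta'}\|\le|\theta-\theta'|/\sqrt N. \tag{9}$$

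Let $a=c_0k^{-4}$, where $c_0$ is a small constant. Given $Y=\pm1$, draw $b$ independent blocks from the density $(1+Yah_\theta)\gamma$. The clean input consists of these blocks multiplied by $L/\sqrt2$ and padded with zeros. After we add noise of variance $v$ and rescale, each block has density $(1+YaT_\rho h_\theta)\gamma$, where $\rho^2=1/(1+2v/L^2)$.

*Membership in the model.* A union bound over $1/(2k)$-nets of the $k$ unit spheres shows that, with probability at least $0.99$, we have $|\langle\theta,u_1\otimes\cdots\otimes u_k\rangle|\le Ck\sqrt q$ for all unit vectors $u_j$. The first two derivatives of $u$ have norms at most $\sqrt{k/q}$ and $6k/q$. On this event, $|\nabla h_\theta|\le Ck^2$ and $\|\nabla^2h_\theta\|_{\rm op}\le Ck^4$ everywhere. For small $c_0$, the Hessian of $\log(1\pm ah_\theta)$ has norm at most $1/2$. Caffarelli's theorem then places both clusters in $\mathcal G(d,L)$.

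*Small Bayes risk.* Take $v=2\sigma^2$, so that $\rho^{2k}\ge e^{-4k\sigma^2/L^2}\ge d^{-1/10}$. The polynomial $\Psi_\theta(z)=\langle\theta,z_1\otimes\cdots\otimes z_k\rangle$ has pure Hermite degree $k$ and norm $|\theta|$. Gaussian integration by parts in $\theta$ gives
$$\mathbf E_\theta\langle h_\theta,\Psi_\theta\rangle=\mathbf E_z\Big[e^{-\frac12\prod_j|u(z_j)|^2}\prod_j\langle u(z_j),z_j\rangle\Big]\ge e^{-1/2}\big(\mathbf E\langle u(z_1),z_1\rangle\big)^k .$$
Jensen's inequality under the size-biased law of $|z_1|^2$ gives $\mathbf E\langle u(z_1),z_1\rangle\ge q/\sqrt{q/k+q+2}$. As $q\ge2k$, the displayed quantity is at least $e^{-3/2}\sqrt N$.

On the other hand, $\langle h_\theta,\Psi_\theta\rangle\le\rho^{-k}|\theta|\,\|T_\rho h_\theta\|$. The Cauchy–Schwarz inequality therefore gives $\mathbf E\|T_\rho h_\theta\|^2\ge e^{-3}d^{-1/10}$. By (9), the variance of $\|T_\rho h_\theta\|$ is at most $1/N$. Hence $\|T_\rho h_\theta\|^2\ge cd^{-1/10}$ with probability at least $0.99$.

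On this event, the Hellinger affinity of the two classes is at most
$$\big(1-a^2\|T_\rho h_\theta\|^2/2\big)^b\le\exp(-cd^{0.24}).$$
The Bayes error is at most the affinity, and $B_\sigma$ is at most four times the Bayes error. Thus $B_\sigma\le\exp(-d^{1/5})$.

*Indistinguishability.* Now take $v=\sigma^2$. Consider all $M=m+n+1$ examples, including the test example, together with their labels. Compare their joint law, averaged over $\theta$, with the law obtained by setting $a=0$. The $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbf E_{\theta,\theta'}\big(1+a^2\langle T_\rho h_\theta,T_\rho h_{\theta'}\rangle\big)^{bM}\le\exp\big(b^2M^2/(2N)\big).$$
For the inequality, we use $1+x\le e^x$ and Gaussian concentration. For fixed $\theta'$, the inner product is odd in $\theta$, and by (9) it is $N^{-1/2}$-Lipschitz.

For large $d$ we have $bM\le\sqrt N/10$, so the two laws are within $0.04$ in total variation. When $a=0$, the test label is independent of everything the learner sees. The error averaged over $\theta$ is therefore at least $0.46$. The two events above hold together with probability at least $0.98$, so some $\theta$ satisfying both has error at least $0.4$. ■

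For fixed $\kappa\ge2$, supervised learning on this family needs $d^{\Omega(\log d)}$ labels, while Figure 1 reaches any fixed error with a constant number. When $2\le\kappa\le d^{1/60}$, the logarithm of the required total sample size lies between $c\kappa\log^2d$ and $C\kappa\log^5d$. When $\sigma=0$, it is at least $d^{1/50}$ for large $d$.

### B. Moments are not enough

The conditioning in Theorem 4.1 cannot be omitted. The example below is a continuous version of a sparse linear code.

*Proposition 6.1:* There are constants $L,\sigma,c>0$ such that, for all large $d$ divisible by four, some $P,P'\in\mathcal G(d,L)$ have identical moments up to degree $cd$, while $\mathrm{TV}(P*\gamma_{\sqrt2\sigma},P'*\gamma_{\sqrt2\sigma})\to1$ as $d\to\infty$.

*Proof:* Let $d=4t$. Take a bipartite graph of bounded degree, with $2t$ left nodes and $t$ right nodes, in which every nonempty set of at most $cd$ left nodes sends exactly one edge to some right node. Random biregular graphs of sufficiently large constant degree have this property [24].

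Give the right nodes independent uniform angles $\vartheta_l$. For each left node $j$, put $z_j=\exp(i\sum_{l\sim j}\vartheta_l)$, regarded as a point of $R^2$. Let $P$ be the law of $z$, and let $P'$ be uniform on the product of $2t$ unit circles. A uniform angle is a Lipschitz function of a Gaussian variable, so both laws lie in $\mathcal G(d,C)$.

A monomial in $z$ and $\bar z$ of degree at most $cd$ has the form $\prod_jz_j^{n_j}$, with at most $cd$ nonzero integer exponents. By the choice of graph, its mean under $P$ is zero unless all exponents vanish. The same holds under $P'$, so the moments agree.

The support of $P$ is covered by $(C/\epsilon)^t$ balls of radius $\epsilon\sqrt t$. Under $P'$ we have $\mathbf Ee^{-|z_j-x|^2/\epsilon^2}\le C\epsilon$ for every $x\in R^2$. Hence a ball of radius $3\epsilon\sqrt t$ has $P'$-mass at most $(C\epsilon)^{2t}$. For a small constant $\epsilon$, the $2\epsilon\sqrt t$-neighborhood of the support of $P$ therefore has vanishing $P'$-mass. With $\sigma=\epsilon/4$, noise of variance $2\sigma^2$ has norm below $\epsilon\sqrt t$ with probability tending to one. The $\epsilon\sqrt t$-neighborhood of the support then separates the two noisy laws. ■

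If these two clusters are equally likely and labeled $\pm1$, then $Y$ is uncorrelated with every polynomial in $X$ of degree at most $cd$. It is therefore uncorrelated with every function in any spectral redesign of a polynomial kernel of that degree. Figure 1 learns it from a constant number of labels.

## VII. Conclusion

Input noise makes kernel design statistically feasible for clusters produced by arbitrary Lipschitz generators. Up to logarithmic factors, the exponent of the unlabeled sample size is the signal-to-noise ratio $L^2/\sigma^2$, and the latent dimension plays no role. Once the kernel has been designed, distinguishable clusters need a number of labels proportional to the number of clusters.

The upper and lower bounds differ by a factor of $\log^3d$ in the exponent, and we have not closed this gap. Our estimator is not computationally efficient, and the results do not say that the graph on the raw sample would suffice. We also do not know whether Theorem 4.1 holds for all distributions satisfying a logarithmic Sobolev inequality.

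## Appendix

This appendix proves Lemma 4.2. Approximating a denoiser by polynomials and then applying Girsanov's theorem is the strategy of [9]. Following a function orthogonal to polynomials through Gaussian noise is also used in [22], for strongly log-concave measures.

*Step 1: Polynomial approximation of the posterior mean.* Let the law of $Z$ lie in $\mathcal G(d,1/\sqrt{5(k+1)})$, and let $X=Z+\xi$ have law $\mu$. We claim that for every square-integrable $g$,
$$\min_{\deg h\le k}\big\|\mathbf E[g(Z)\mid X]-h(X)\big\|\le2^{-k-1}\|g\|. \tag{10}$$

For $\phi\in L^2(\mu)$, regard $\Phi=\phi(Z+\xi)$ as a function of $(Z,\xi)$. Let $a_\alpha(Z)$ be its coefficients in the orthonormal Hermite basis in $\xi$. Let $Q_j$ be the projection onto degree at most $j$ in $\xi$, and let $\mathbf E_Z$ average over $Z$ alone.

If $\phi$ is smooth and compactly supported, then $\partial_ia_\alpha=\sqrt{\alpha_i+1}\,a_{\alpha+e_i}$. Apply the Poincaré inequality for $Z$ to each $a_\alpha$ and sum. For $j\le k$, this gives
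$$\|Q_j\Phi-\mathbf E_ZQ_j\Phi\|^2\le\frac{j+1}{5(k+1)}\|Q_{j+1}\Phi\|^2\le\frac15\|Q_{j+1}\Phi\|^2 . \tag{11}$$
Both sides are continuous in $\phi$, so (11) holds on all of $L^2(\mu)$.

Suppose now that $\phi$ is orthogonal to all polynomials of degree at most $k$. Fix $j\le k$, and let $u=\mathbf E_ZQ_j\Phi$, which is a polynomial in $\xi$ of degree at most $j$. The map $h\mapsto\mathbf E_Zh(Z+\cdot)$ preserves leading terms, so it is a bijection on such polynomials. Choose $h$ of degree at most $j$ with $\mathbf E_Zh(X)=u$.

Applying (11) to $h$ gives $\|h(X)-u\|^2\le\|h(X)\|^2/5$. By Pythagoras, $\|h(X)-u\|\le\|u\|/2$. Orthogonality now yields
$$0=\langle Q_j\Phi,h(X)\rangle=\|u\|^2+\langle Q_j\Phi-u,\,h(X)-u\rangle,$$
so that $\|u\|\le\|Q_j\Phi-u\|/2$. Using (11) once more,
$$\|Q_j\Phi\|^2\le\tfrac54\|Q_j\Phi-u\|^2\le\tfrac14\|Q_{j+1}\Phi\|^2 .$$
Iterating over $j=0,\dots,k$ gives $\|Q_0\Phi\|\le2^{-k-1}\|\phi\|$. Take $\phi$ to be the residual in (10). Then $\|\phi\|^2=\langle g,Q_0\Phi\rangle\le2^{-k-1}\|g\|\|\phi\|$, which proves the claim.

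*Step 2: A common denoiser.* For $0<t\le1$, let $X_t=\sqrt tZ+\xi$, and let $\mathcal R(h)=\mathbf E|Z-h(X_t)|^2$. Let $h_t$ minimize $\mathcal R$ over polynomial maps of degree at most $k$. Its coefficients are continuous in $t$. Define $X'_t$, $\mathcal R'$ and $h'_t$ in the same way from $Z'$. Applying (10) to the law of $\sqrt tZ$, once for each coordinate, gives
$$\mathbf E\big|\mathbf E[Z\mid X_t]-h_t(X_t)\big|^2\le4^{-k-1}R^2, \tag{12}$$
and the same holds for the primed quantities.

Since $h_t$ is an orthogonal projection, $\mathbf E|h_t(X_t)|^2\le R^2$. By Markov's inequality, there is a point $z$ with $|z|\le2R$ and $\mathbf E|h_t(z+\xi)|^2\le4R^2$. Expand $h_t$ in Hermite polynomials centered at $z$. There are at most $(d+1)^k$ of them, and the monomial coefficients of each have absolute sum at most $k^k(1+2R)^k$. Hence the monomial coefficients of $h_t$, and likewise of $h'_t$, have absolute sum at most $(Rdk)^{Ck}$.

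For $h\in\{h_t,h'_t\}$, the function $z\mapsto\mathbf E|z-h(\sqrt tz+\xi)|^2$ is therefore a polynomial of degree at most $2k$ whose coefficients have absolute sum at most $(Rdk)^{Ck}$. For large $C_1$, the moment assumption gives $|\mathcal R(h)-\mathcal R'(h)|\le\zeta$, where $\zeta=4^{-k-1}R^2/2$. Thus
$$\mathcal R'(h_t)\le\mathcal R(h_t)+\zeta\le\mathcal R(h'_t)+\zeta\le\mathcal R'(h'_t)+2\zeta .$$
Subtracting the minimum mean squared error for $Z'$, we obtain
$$\mathbf E\big|\mathbf E[Z'\mid X'_t]-h_t(X'_t)\big|^2\le2\cdot4^{-k-1}R^2 . \tag{13}$$

*Step 3: From denoisers to distributions.* Let $\Theta_t=tZ+\mathsf B_t$ for $0\le t\le1$, where $\mathsf B$ is an independent Brownian motion. Then $\Theta_1\sim P*\gamma$. The pair $(Z,\Theta_t/\sqrt t)$ has the law of $(Z,X_t)$, and $\Theta_t$ is sufficient for $Z$ given the path up to time $t$. By the innovation representation [15, Chapter 7], the law of $\Theta$ has relative entropy $\frac12\int_0^1\mathbf E|\mathbf E[Z\mid\Theta_t]|^2dt$ with respect to Wiener measure.

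For a bounded measurable drift $v$, let $\mathbb Q_v$ be the probability measure with density
$$\exp\Big(\int_0^1v_t(\Theta_t)\cdot d\Theta_t-\tfrac12\int_0^1|v_t(\Theta_t)|^2dt\Big)$$
with respect to Wiener measure. Subtracting the expected logarithm of this density gives
$$\mathrm{KL}\big(\mathrm{law}(\Theta)\,\|\,\mathbb Q_v\big)=\tfrac12\int_0^1\mathbf E\big|\mathbf E[Z\mid\Theta_t]-v_t(\Theta_t)\big|^2dt .$$
The same identity holds for $Z'$, with the same $\mathbb Q_v$.

Take $v_t(x)=h_t(x/\sqrt t)$ where this has norm at most $T$, and zero elsewhere. Apply Pinsker's inequality to both processes, use the triangle inequality, and let $T\to\infty$ by dominated convergence. By (12) and (13),
$$\mathrm{TV}(P*\gamma,P'*\gamma)\le\tfrac12(1+\sqrt2)\,2^{-k-1}R\le2^{-k}R .\qquad■$$
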